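# Identifiability of mixtures of insertion sorting rank models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The insertion sorting rank (ISR) model describes a ranking of $m$ objects as the output of an insertion sort with random comparison errors. Biernacki and Jacques proved that a single ISR distribution determines its parameters. We extend this to mixtures of $K$ distributions with unknown weights, reference ranks and error rates. Generic identifiability holds for every choice of reference ranks if and only if $2K\le m(m-1)/2+1$. When no two reference ranks are equal or opposite, it holds whenever $2K<m!$, within one component of the limit set by counting parameters. Moreover, every mixture without exception is identifiable once $m\ge CK\log^2(2K)$, for an absolute constant $C$.

**Résumé**

Nous étendons l'identifiabilité du modèle ISR aux mélanges de $K$ composantes sur $m$ objets. L'identifiabilité générique vaut pour tout choix des rangs de référence si et seulement si $2K\le m(m-1)/2+1$, et dès que $2K<m!$ si ces rangs ne sont ni égaux ni opposés. Tout mélange est identifiable lorsque $m\ge CK\log^2(2K)$.

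*Key words and phrases.* Finite mixture, identifiability, insertion sort, rank data.

## 1 Introduction

Judges who rank the same objects often fall into groups with different opinions and different levels of reliability. Such data are usually described by a finite mixture with one component per group. The fitted components can be interpreted only if the distribution of the data determines them.

The ISR model of Biernacki and Jacques [2] has two parameters, a reference rank $\mu$ and the probability $p$ of a correct comparison. Their theoretical study culminates in the identifiability of $(\mu,p)$ for $p>1/2$ [2, Proposition 5], and they suggest mixtures as a next step. ISR mixtures have since become a clustering tool [7, 8], but we know of no sufficient condition for their identifiability, even with two components.

This paper gives two main results. Proposition 3 determines, for every $m$, the exact number of components up to which identifiability holds almost everywhere whatever the reference ranks. It also reaches $m!/2-1$ components when these ranks are neither equal nor opposite. Corollary 5 removes the exceptional set when $m$ exceeds a bound which is nearly linear in $K$.

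Section 2 fixes the notation and reviews earlier work. Section 3 rewrites the ISR distribution in terms of arrival times. The identifiability results are proved in Section 4 and discussed in Section 5. Technical lemmas are collected in two appendices.

## 2 Notation and known identifiability results

Let $m\ge2$, let $N=m(m-1)/2$, and let $\mathcal P_m$ be the set of orderings of $m$ objects. The reverse of $\mu$ is $\bar\mu$. We write $q=1-p$, and regard the ISR distribution as a vector $P_{\mu,p}\in\mathbb R^{\mathcal P_m}$. A *mixture with $K$ components* is
$$\sum_{k=1}^K\pi_kP_{\mu_k,p_k},$$
where the $\pi_k$ are positive with sum one and the pairs $(\mu_k,p_k)\in\mathcal P_m\times(1/2,1]$ are distinct. It is *identifiable* if every mixture with at most $K$ components and the same distribution has the same pairs and weights, up to relabelling. The list $(\mu_1,\dots,\mu_K)$ is *generically identifiable* if this holds for Lebesgue almost all $(\pi_k,p_k)_{k\le K}$. In both definitions the competing mixture may have arbitrary reference ranks.

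Such questions have been studied for the classical ranking models. Generic identifiability of Plackett–Luce mixtures is treated in [14], and that of several two-component models in [13]. Mallows mixtures with a known common dispersion are identifiable [4]. As noted in [9], this follows from a theorem of Zagier [12, Theorem 2], which we shall use: *for $0<\theta<1$ and every $a$, the matrix $(\theta^{\mathrm{dist}(z,z')})_{z,z'\in\mathcal P_a}$ is invertible, where $\mathrm{dist}$ is the Kendall distance.* Other models based on noisy sorting are proposed in [6].

The closest work to Section 4.3 is that of Liu and Moitra [9], who treat Mallows mixtures with unequal dispersions for $m\ge10K^2$. We borrow their plan of cancelling some components with pairs of objects and separating the others by Zagier's theorem. We also use the fact that logarithmically many comparisons single out one ordering in a finite set, as in Mao and Wu [10]. The Mallows arguments rely on a factorization over blocks of objects, which the ISR distribution lacks because it averages over presentation orders. Our main technical contribution, Lemmas 8 and 9, recovers an exact factorization from signed combinations of ISR probabilities.

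## 3 The ISR distribution in terms of arrival times

The objects are presented in a uniformly random order. Each newcomer enters at the left of the current list and moves right until a comparison stops it. Comparisons are independent, and each agrees with $\mu$ with probability $p$. Put $w(u,v)=p$ if $u$ precedes $v$ in $\mu$, and $w(u,v)=q$ otherwise.

A *word* is a sequence of distinct objects. A *schedule* $t$ gives distinct arrival times to its positions, and only the order of these times matters. The *stop* of position $i$ is the first position $j>i$ with $t_j<t_i$, if there is one. Positions $i<j$ are *compared*, written $i\sim j$, if $t_i<t_j$ or if $j$ is the stop of $i$. Adjacent positions are always compared. For a positive function $\varphi$ on the objects, define
$$W_\varphi(x,t)=\prod_{i<j,\ i\sim j}w(x_i,x_j)\prod_{i\text{ without stop}}\varphi(x_i),\qquad F_\varphi(x)=\sum_tW_\varphi(x,t).$$

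The algorithm outputs $x$ exactly when each newcomer passes the earlier objects lying to its left in $x$, and is stopped by the nearest earlier object to its right, if any. Hence
$$P_{\mu,p}(x)=F_1(x)/m!\qquad(x\in\mathcal P_m).\tag{1}$$
This is a polynomial in $p$ of degree at most $N$, which we consider for all real $p$. At $p=1$ and $p=0$ it gives the point masses $\delta_\mu$ and $\delta_{\bar\mu}$. By [2, Propositions 1 and 4], $P_{\mu,1/2}$ is the uniform distribution, written $P_{1/2}$, and $P_{\bar\mu,1-p}=P_{\mu,p}$.

For a constant function $\varphi=\rho$, listing the schedules gives
$$\begin{aligned}F_\rho(x_1x_2)&=\rho(1+\rho)\,w(x_1,x_2),\\ F_\rho(x_1x_2x_3)&=\rho(1+\rho)\,w(x_1,x_2)\,w(x_2,x_3)\,\{1+(1+\rho)w(x_1,x_3)\}.\end{aligned}\tag{2}$$

We extend $F_\varphi$ and concatenation linearly to formal linear combinations of words. A word $M$ is an *interval* of $\mu$ if it occurs in $\mu$ contiguously and in the same order. It is an interval *relative to* a set of objects if it is an interval of the restriction of $\mu$ to that set. For any other object $u$ of the set, $w(u,v)$ is then constant over $v\in M$. We denote this value by $w(u,M)$, and define $w(M,u)$ likewise.

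## 4 Identifiability of ISR mixtures

### 4.1 Distributions with a common reference rank

Let $V_\mu$ be the span of the vectors $P_{\mu,p}$, $p\in\mathbb R$. We first show that it is as large as the degree allows. The proof uses Lemma 6 of Appendix 1.

**Proposition 1.** *The vector $P_{\mu,p}$ is the image of $(1,p,\dots,p^N)$ under an injective linear map. In particular $\dim V_\mu=N+1$, and any $N+1$ vectors $P_{\mu,p}$ with distinct values of $p$ are independent. Moreover, $V_\mu=V_\nu$ only if $\nu\in\{\mu,\bar\mu\}$.*

*Proof.* Put $g_j(s)=(s+s^2+\dots+s^{j-1})+s^{j-1}$. Let $uy$ be a word of length $j\ge2$ such that $u$ precedes all objects of $y$ in $\mu$. Summing over the time of $u$ gives $F_1(uy)=g_j(p)F_1(y)$. If $u$ follows all objects of $y$, the factor is $g_j(q)$.

Let $\mathcal X_\mu$ consist of the orderings obtained by repeatedly taking the first or the last remaining object of $\mu$. The polynomials $F_1(x)$, $x\in\mathcal X_\mu$, are then all the products $\prod_{j=2}^mg_j(s_j)$ with $s_j\in\{p,q\}$.

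Write $\mathbb R_n[p]$ for the polynomials of degree at most $n$. By Lemma 6, $g_j(p)$ and $g_j(1-p)$ are coprime. Both have degree $j-1$, so
$$g_j(p)\,\mathbb R_n[p]+g_j(1-p)\,\mathbb R_n[p]=\mathbb R_{n+j-1}[p]\qquad(n\ge j-2).$$
Induction on $j$, with $n=(j-1)(j-2)/2$, shows that the products span $\mathbb R_N[p]$. This proves the first assertion. It also shows that a vector of $V_\mu$ which vanishes on $\mathcal X_\mu$ is zero.

If $V_\nu=V_\mu$, then $\delta_\nu,\delta_{\bar\nu}\in V_\mu$, so $\nu,\bar\nu\in\mathcal X_\mu$. Thus $\nu$ starts at one end of $\mu$, and each of its prefixes is a set of consecutive objects of $\mu$. Hence $\nu=\mu$ or $\nu=\bar\mu$. □

### 4.2 Generic identifiability

For $I\subset\{1,\dots,K\}$, let $D(I)=\dim\sum_{k\in I}V_{\mu_k}$. The next proposition reduces the problem to these dimensions. Its proof adapts the classical tangent space and trisecant arguments for joins of curves (see [1, 3]).

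We use two standard facts. By Rado's theorem [11], subspaces $U_1,\dots,U_n$ have linearly independent representatives if $\dim\sum_{j\in J}U_j\ge|J|$ for all $J$. Also, a semialgebraic family of nonempty sets has a semialgebraic selection, which is $C^1$ outside a set of lower dimension [5, Chapters 6 and 7].

**Proposition 2.** *If $D(I)>2|I|$ for every nonempty $I$, then $(\mu_1,\dots,\mu_K)$ is generically identifiable. If $D(I)<2|I|$ for some $I$, then almost no mixture with these reference ranks is identifiable.*

*Proof.* By homogeneity we may drop the constraint $\sum\pi_k=1$. Write $\mathbf p=(p_1,\dots,p_K)$ and $P_k=P_{\mu_k,p_k}$, and let $P_k'$ be the derivative in $p_k$. The differential of $(\pi,\mathbf p)\mapsto\sum\pi_kP_k$ has image
$$T(\mathbf p)=\operatorname{span}(P_1,P_1',\dots,P_K,P_K').$$

Assume the first condition. Apply Rado's theorem modulo $P_{1/2}$, taking each $V_{\mu_k}$ twice. We obtain $e_k,f_k\in V_{\mu_k}$ such that $P_{1/2},e_1,f_1,\dots,e_K,f_K$ are independent.

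We replace the pairs $(e_k,f_k)$ by pairs $(P_k,P_k')$, one at a time. Choose two linear forms which are dual to $e_k,f_k$ and vanish on the other $2K-1$ vectors. Their values on $P_{\mu_k,s}$ are independent polynomials in $s$. Their Wronskian is therefore nonzero at some $s=p_k$, and there the replacement preserves independence. Consequently, outside a proper algebraic set of values of $\mathbf p$,
$$\dim T(\mathbf p)=2K\quad\text{and}\quad P_{1/2}\notin T(\mathbf p).\tag{3}$$

The non-identifiable parameters form a semialgebraic set. Suppose it has positive measure. Then, on some open box where (3) holds and the $p_k$ are distinct, there is a different decomposition
$$\sum_{k=1}^K\pi_kP_k=\sum_{j=1}^{\tilde K}\tilde\pi_j\tilde P_j,\qquad\tilde P_j=P_{\nu_j,\tilde p_j},\tag{4}$$
where $\tilde K\le K$ and the $\nu_j$ are fixed, and $\tilde\pi_j,\tilde p_j$ are $C^1$ functions of $(\pi,\mathbf p)$. Differentiation gives $T(\mathbf p)\subset\operatorname{span}_j(\tilde P_j,\tilde P_j')$. So $\tilde K=K$, the two spaces coincide, and $\tilde P_j\in T(\mathbf p)$.

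By (3), the polynomial curve $s\mapsto P_{\nu_j,s}$ is not contained in $T(\mathbf p)$, so it meets this space for finitely many $s$. By continuity, $\tilde p_j$ does not depend on $\pi$. Varying $\pi$ in (4) now shows that $S=\operatorname{span}_k(P_k)$ is contained in $\operatorname{span}_j(\tilde P_j)$, and hence equals it.

Fix $j$ and write $\tilde P_j=\sum_ka_k(\mathbf p)P_k$, where the $a_k$ are $C^1$. Differentiating in $p_k$ gives
$$\frac{\partial\tilde p_j}{\partial p_k}\,\tilde P_j'\equiv a_kP_k'\pmod S.$$
The $P_k'$ are independent modulo $S$, so at most one $a_k$ is nonzero. Thus the probability vector $\tilde P_j$ equals some $P_k$, and $(\nu_j,\tilde p_j)=(\mu_k,p_k)$ by [2, Proposition 5]. Both sides of (4) therefore have the same components. By independence they have the same weights, a contradiction.

Now let $D(I)<2|I|$. The map $(\pi_k,p_k)_{k\in I}\mapsto\sum_{k\in I}\pi_kP_k$ has constant rank, smaller than $2|I|$, on an open set of full measure. Its fibres there have positive dimension. □

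**Proposition 3.** *Let $m\ge2$.*

*(a) Every list of $K$ reference ranks is generically identifiable if and only if $2K\le N+1$.*

*(b) If $\mu_k\notin\{\mu_l,\bar\mu_l\}$ for all $k\ne l$ and $2K<m!$, then $(\mu_1,\dots,\mu_K)$ is generically identifiable. If $2K>m!$, no list is.*

*Proof.* (a) If $2K>N+1$, take all $\mu_k$ equal and apply Propositions 1 and 2.

Let $2K\le N+1$. Since $D(I)\ge N+1$, Proposition 2 applies unless $2K=N+1$ and all the $V_{\mu_k}$ equal one space $V_\mu$. In that case $P_k=P_{\mu,s_k}$ with $s_k\in\{p_k,1-p_k\}$. The $s_k$ are distinct, so Proposition 1 and Hermite interpolation give $T(\mathbf p)=V_\mu$, of dimension $2K$.

If generic identifiability failed, we would again have (4) on a box. As before, $\tilde K=K$ and $\tilde P_j\in V_\mu$. The map $(\pi,\mathbf p)\mapsto(\tilde\pi,\tilde{\mathbf p})$ must have rank $2K$, so each $\tilde p_j$ takes infinitely many values. Hence $V_{\nu_j}=V_\mu$ and $\nu_j\in\{\mu,\bar\mu\}$. Then (4) is a nontrivial relation among at most $N+1$ distinct vectors $P_{\mu,s}$, contradicting Proposition 1.

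(b) The space $\sum_{k\in I}V_{\mu_k}$ contains the $2|I|$ distinct point masses $\delta_{\mu_k},\delta_{\bar\mu_k}$. It also contains $P_{1/2}$, which is outside their span because $2|I|<m!$. So $D(I)>2|I|$. The last assertion follows from $D(I)\le m!$. □

Table 1 gives the resulting numbers of components.

TAB. 1 – Largest $K$ covered by Proposition 3.

| $m$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| arbitrary reference ranks | 2 | 3 | 5 | 8 | 14 | 23 |
| neither equal nor opposite | 2 | 11 | 59 | 359 | 20 159 | 1 814 399 |

### 4.3 Identifiability at every parameter value

A generic result does not cover, for instance, equal weights or a common value of $p$. To treat all parameters, we construct a linear form which vanishes on every component but one. The construction uses Lemmas 7 and 9 of Appendix 2, where the operation $\langle B\mid Y\rangle$ is defined.

**Proposition 4.** *Consider $L$ distinct pairs in $\mathcal P_m\times(1/2,1]$. Suppose that exactly $R\ge1$ of them have a given second coordinate $p<1$, and that*
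$$m\ge60L+10^4R(\log_2R)^2.$$
*Then one of these $R$ distributions is outside the span of the other $L-1$ distributions.*

*Proof.* By (1), it suffices to find a linear combination $\Gamma$ of orderings such that $F_1(\Gamma)$ is nonzero for one of the $R$ pairs and zero for the other $L-1$ pairs.

*Step 1: choice of the component.* Start with the $R$ reference ranks which have parameter $p$. While several remain, choose two objects on whose order they disagree, and keep the smaller of the two classes. Let $\mu$ be the last rank left, and $A$ the set of chosen objects. Then $a=|A|\le2\log_2R$, and each of the other $R-1$ ranks orders $A$ differently from $\mu$. We call these ranks *rivals*. Note that
$$m\ge60L+2500a^2R.\tag{5}$$
Unless another pair is specified, $w$ and $F$ refer to $(\mu,p)$.

*Step 2: choice of an interval $J$.* If $R=1$, then $A$ is empty and we take $J$ empty. Otherwise $a\ge2$.

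A *break* of a rival $\nu$ is a pair $(u,v)$ such that $v$ immediately follows $u$ in $\nu$ but not in $\mu$. Their number $b(\nu)\ge1$ is unchanged if $\mu$ and $\nu$ are exchanged. Starting from the left, cut $\mu$ into $\lfloor m/(14a)\rfloor$ intervals of length $14a$ and a remainder. By (5) there are at least $162aR$ such intervals. We say that $\nu$ *keeps* one of them if it is also an interval of $\nu$. A rival fails to keep at most $b(\nu)$ of them. Discard:

- the first interval and those meeting $A$, at most $1+a$ in all;
- those not kept by some rival with $b(\nu)\le90a$, at most $90a(R-1)$;
- those for which the sum of $1/b(\nu)$ over the rivals not keeping them exceeds $1/144$, at most $144(R-1)\le72a(R-1)$.

Some interval $J$ remains. List the rivals which do not keep $J$ as $\nu_1,\nu_2,\dots$, in increasing order of $b$. Then $b(\nu_i)>90a$ and $i/b(\nu_i)\le1/144$, so
$$b(\nu_i)>45a+72i.\tag{6}$$

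*Step 3: cancellation of all components except those with parameter $p$ which keep $J$.* Let $(\nu_i,p_i)$, $1\le i\le n$, consist of the rivals just listed, followed by all pairs with $p_i\ne p$. Thus $n<L$. Put $q_i=1-p_i$.

Mark the $15a$ objects of $A\cup J$ as used. At stage $i$, let $M_i$ be the first 21 unused objects of $\mu$, and mark them. We then choose a combination $B_i$ of words on two or three unused objects, and mark these too. When $B_i$ is chosen, at most $15a+24i-3$ objects are used.

- Suppose $p_i\ne p$. By (5), $m-1>2(15a+24i-3)$, so some unused $v$ immediately follows some unused $u$ in $\nu_i$. Put $B_i=q_i\,uv-p_i\,vu$. By (2),
$$F_q(B_i)=q(1+q)\{w(u,v)-p_i\}\ne0.$$
- Suppose $p_i=p$. Let $u^+$ denote the successor of $u$ in $\mu$, if any. A given object equals $u$, $v$ or $u^+$ for at most three breaks $(u,v)$ of $\nu_i$. By (6), there is a break for which none of these objects is used. If $v$ precedes $u$ in $\mu$, take $B_i$ as above, so that $F_q(B_i)=q(1+q)(q-p)\ne0$. Otherwise $u^+$ lies strictly between $u$ and $v$ in $\mu$. Put $B_i=u^+(q\,uv-p\,vu)$. By (2),
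$$F_q(B_i)=pq^2(1+q)(q-p)\ne0.$$

Let $Y_{n+1}$ be any word on all the remaining objects, of which there is at least one by (5). Define $Y_i=\langle B_i\mid Y_{i+1}\rangle$ for $i=n,\dots,1$. Here Lemma 9 is used with $M=M_i$, $d=3$ and $Q(s)=\prod_{j=0}^{r-1}(s-q^j)$, where $r$ is the number of objects in $B_i$. For $i\ge2$ we take $\omega=q$.

For $i=1$, put $\varphi_0=1$ if $R=1$, and $\varphi_0=w(\cdot,J)$ otherwise, and let $\omega$ be the value of $\varphi_0$ on $M_1$. This is well defined. Indeed, if $R\ge2$, the first interval of Step 2 has at least $13a>21$ objects outside $A$, so $M_1$ precedes $J$.

Each $M_i$ precedes all other objects of $Y_i$ in $\mu$. So Lemma 9 applies at every stage, with $\rho=q$ and $\psi=q$. Since $Q(q^r)\ne0$, we obtain
$$F_{\varphi_0}(Y_1)\ne0.\tag{7}$$
On the other hand, for each $i$, $Y_1$ is a combination of terms $X(q_i\,uv-p_i\,vu)X'$, where $v$ immediately follows $u$ in $\nu_i$. By Lemma 7, for all words $U,U'$,
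$$F_1(UY_1U')=0\quad\text{under each }(\nu_i,p_i).\tag{8}$$
If $R=1$, the choice $\Gamma=Y_1$ finishes the proof.

*Step 4: cancellation of the rivals which keep $J$.* Cut $J$ into consecutive intervals $J_1,\dots,J_a$ of length 14. For $u\in A$, put $Q_u(s)=(s-1)(s-w(J,u))$. For each ordering $z$ of $A$, define
$$\Gamma_z=\langle z_1\mid\langle z_2\mid\cdots\langle z_a\mid Y_1\rangle\cdots\rangle\rangle .$$
The $j$th operation uses $M=J_j$, $d=2$ and $Q=Q_{z_j}$, with $\omega=1$ for $j=1$ and $\omega=q$ for $j\ge2$.

Let $\nu$ be $\mu$ or a rival which keeps $J$, and write $w^\nu,F^\nu$ for the quantities under $(\nu,p)$. Since $Q_u(1)=0$, Lemma 9 applies $a$ times with $r=1$, and expresses $F_1^\nu(\Gamma_z)$ as a product.

If some $u\in A$ lies on different sides of $J$ in $\nu$ and in $\mu$, this product contains the factor $Q_u(w^\nu(u,J))=0$, for every $z$. Otherwise its factors are of three kinds.

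- The factors involving objects of $Y_1$ have product
$$C_\nu=F^\nu_{w^\nu(\cdot,J)}(Y_1)\prod_{y\in Y_1}\Big\{w^\nu(J,y)^{4a}\prod_{u\in A}w^\nu(u,y)\Big\}.$$
This does not depend on $z$, and $C_\mu\ne0$ by (7).
- The factors $w^\nu(z_i,z_j)$, $i<j$, have product $p^{a(a-1)/2}(q/p)^{\mathrm{dist}(z,\nu|_A)}$.
- The remaining factors are nonzero. They depend on $\nu$ only through the order of $J$ and the side of $J$ on which each object of $A$ lies, so they are the same as for $\mu$.

Hence
$$F_1^\nu(\Gamma_z)=C_\nu\,G(z)\,(q/p)^{\mathrm{dist}(z,\nu|_A)},$$
where $G(z)\ne0$ does not depend on $\nu$. By Zagier's theorem there are numbers $\lambda(z)$ such that
$$\sum_z\lambda(z)G(z)(q/p)^{\mathrm{dist}(z,z')}=\mathbf 1\{z'=\mu|_A\}$$
for every ordering $z'$ of $A$. Put $\Gamma=\sum_z\lambda(z)\Gamma_z$. Then $F_1(\Gamma)=C_\mu\ne0$ under $(\mu,p)$. It vanishes under the rivals keeping $J$ by Step 1, and under all other pairs by (8). □

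**Corollary 5.** *(a) Every ISR mixture with $K$ components is identifiable if*
$$m\ge120K+2\cdot10^4K(\log_22K)^2.$$

*(b) Suppose that all $p_k<1$ and that no value occurs more than $r$ times among them. Then the mixture is identifiable if $m\ge120K+2\cdot10^4\,r(\log_22r)^2$.*

*Proof.* Subtracting two different decompositions gives a linear relation among $L\le2K$ distinct components, with all coefficients nonzero. Each of these components lies in the span of the others.

(a) Point masses are independent, so some component of the relation has $p<1$. Proposition 4, with $R\le2K$, gives a contradiction.

(b) Suppose that $K'$ components of the given mixture appear in the relation. The other $K-K'$ also belong to the competing mixture, so $L\le2K'$. The $K'$ components carry at least $K'/r$ values of $p$, all less than one. One of these values therefore has multiplicity $R\le2r$ in the relation, and Proposition 4 applies again. □

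## 5 Discussion

The identifiability theorem of [2] extends from one component to many. Proposition 3 is the relevant statement for the small values of $m$ for which the model was designed. With four objects, as in the quiz data of [2], it covers three groups with arbitrary reference ranks, and eleven groups when these ranks are neither equal nor opposite. The case $2K=m!$ of part (b) is not decided here.

Corollary 5 has no exceptional set, but its constants are large and we have not optimized them. Its order of magnitude is not shown to be sharp either. The largest $K$ for which every mixture is identifiable is at least a constant times $m/\log^2m$, and at most $(N+1)/2$ by Proposition 3. Closing this gap remains open.

## Appendix 1

**Lemma 6.** *For $j\ge2$, the polynomials $g_j(s)$ and $g_j(1-s)$ are coprime.*

*Proof.* This is clear for $g_2(s)=2s$. Let $j\ge3$, and let $s$ be a common complex root. Since $g_j(1)=j$, we have $s\notin\{0,1\}$. The identity
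$$(1-s)g_j(s)=s\{1-s^{j-2}(2s-1)\}$$
gives $s^{j-2}(2s-1)=1=(1-s)^{j-2}(1-2s)$. Thus $\zeta=(1-s)/s$ satisfies
$$\zeta^{j-2}=-1,\qquad(1+\zeta)^{j-1}=1-\zeta.$$
So $\zeta$ is a root of unity, and each of its Galois conjugates $e^{\pm i\theta}$, $0\le\theta\le\pi$, satisfies
$$(2\cos(\theta/2))^{j-1}=2\sin(\theta/2).$$
By monotonicity this equation has a single solution, and it lies strictly between $\pi/2$ and $2\pi/3$. Hence $\zeta$ has degree at most two over $\mathbb Q$, and its order is 1, 2, 3, 4 or 6. No such root of unity has its argument in that range. □

## Appendix 2

**Lemma 7.** *If $v$ immediately follows $u$ in $\mu$, then $F_1(X(q\,uv-p\,vu)X')=0$ for all words $X,X'$.*

*Proof.* Fix a schedule. The positions of $u$ and $v$ are adjacent, hence compared. This gives the factor $p$ in $XuvX'$ and the factor $q$ in $XvuX'$. All other factors agree, because no object lies between $u$ and $v$ in $\mu$. □

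From now on $1/2<p<1$. The next lemma shows that a signed sum over the orderings of three or four objects can impose inequalities on the arrival times.

Its setting is as follows. Let $k\in\{2,3\}$, let $\omega>0$, and let $M$ be a word of length $k+1$. For the orderings $z=(z_0,\dots,z_k)$ of $M$, consider the words
$$x(z)=X\,z_0\,Y\,z_1\cdots z_k\,Z.$$
Assume that $M$ is an interval of $\mu$ relative to their objects, and that $\varphi$ is constant on $M$. We call the position of $z_i$ position $i$, and denote its time by $t_i$. Fix $t_0$, the times of $X,Y,Z$, and a set $E$ of $k$ further times to be assigned to positions $1,\dots,k$. Assume one of the following:

- $Z$ is empty and $\varphi=\omega$ on $M$;
- $Z$ is nonempty, all its times are smaller than $\min E$, and $w(M,Z_1)=\omega$ for its first object $Z_1$.

In both cases, each position $i\ge1$ with no stop among $i+1,\dots,k$ contributes a factor $\omega$. Let $W^\circ$ be $W_\varphi(x(z),t)$ without these factors and without the comparisons among positions $0,\dots,k$.

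The quantity $W^\circ$ depends neither on $z$ nor on the assignment of $E$. Indeed, an outside object has the same weight against all objects of $M$. The number of positions $1,\dots,k$ with which it is compared depends on their times only through $E$. The same is true of the other comparisons, and of the existence of stops for the other positions.

**Lemma 8.** *There are coefficients $c(z)$, depending only on $M,p,\omega$, such that in this setting*
$$\sum_zc(z)\sum_{\text{assignments of }E}W_\varphi(x(z),t)=\mathbf 1\{\max E<t_0<\text{all times of }Y\}\;W^\circ.$$

*Proof.* Call $Y$ *late* if all its times exceed $t_0$. Position 0 is compared with position $i$ exactly when $t_0<t_i$, or when $Y$ is late and $i$ is the first index with $t_i<t_0$. For $k=3$, positions 1 and 3 are compared unless $t_1>\max(t_2,t_3)$.

Put $\xi_i=w(z_0,z_i)$ and, for $k=3$, $\eta=w(z_1,z_3)$. The factors omitted from $W^\circ$ have product
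$$\omega^\ell\,\mathfrak m\prod_{i=1}^{k-1}w(z_i,z_{i+1}).$$
Here $\ell$ counts the $i\ge1$ such that $t_i<t_j$ for all $i<j\le k$, and $\mathfrak m$ is the squarefree monomial in the $\xi_i$ and $\eta$ which records the comparisons.

We absorb the last product into $c(z)$. Choosing $c$ then amounts to choosing a linear form $\Lambda$ on multilinear polynomials, which must be a combination of evaluations at the points realized by orderings $z$. We need the sum of $\omega^\ell\Lambda(\mathfrak m)$ over the assignments to be a nonzero constant on the stated event, and zero elsewhere. Dividing by that constant gives the lemma.

*Case $k=2$.* All points of $\{p,q\}^2$ are realized, so $\Lambda$ is arbitrary. Take
$$\Lambda(\xi_1)=\omega,\qquad\Lambda(\xi_2)=-1,\qquad\Lambda(1)=\Lambda(\xi_1\xi_2)=0.$$

- If $t_0<\min E$, then $\mathfrak m=\xi_1\xi_2$.
- If $\min E<t_0<\max E$ and $Y$ is late, then again $\mathfrak m=\xi_1\xi_2$.
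- If $\min E<t_0<\max E$ and $Y$ is not late, the two assignments give $\omega\Lambda(\xi_1)+\omega^2\Lambda(\xi_2)=0$.
- If $\max E<t_0$ and $Y$ is not late, then $\mathfrak m=1$.
- If $\max E<t_0$ and $Y$ is late, then $\mathfrak m=\xi_1$ and the sum is $\omega(\omega+\omega^2)>0$.

*Case $k=3$.* The only points not realized are the cyclic ones, where $(\xi_1,\eta,\xi_3)$ is $(p,p,q)$ or $(q,q,p)$. By Lagrange interpolation, $\Lambda$ is admissible if it vanishes on $f_1,f_2,\xi_2f_1,\xi_2f_2$, where
$$f_1=(\xi_1-q)(\eta-q)(\xi_3-p),\qquad f_2=(\xi_1-p)(\eta-p)(\xi_3-q).$$
Set
$$\Lambda(1)=-(1+\omega),\qquad\Lambda(\eta)=1,\qquad\Lambda(\xi_1\eta)=\beta,\qquad\Lambda(\xi_3)=\gamma,$$
and let $\Lambda$ vanish on all other monomials. The conditions become
$$p\beta-q^2\gamma=pq+pq^2(1+\omega),\qquad q\beta-p^2\gamma=pq+p^2q(1+\omega).$$
This system has determinant $q^3-p^3\ne0$, and its solution satisfies
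$$\beta=\frac{pq\{1+pq(1+\omega)\}}{1-pq}>0.$$
It remains to see when each of the four monomials occurs.

- The monomial $\xi_3$ never occurs. The absence of $\xi_1$ means that $t_1<t_0$ and $Y$ is not late. The absence of $\eta$ gives $t_3<t_1$. Then positions 0 and 3 are not compared.
- We have $\mathfrak m\in\{1,\eta\}$ exactly when $\max E<t_0$ and $Y$ is not late. The sum of $\omega^\ell$ is $\omega(1+\omega)$ over the two assignments without $\eta$, and $\omega(1+\omega)^2$ over the other four. These contributions cancel.
- If $\mathfrak m=\xi_1\eta$, then $t_1<\max(t_2,t_3)<t_0$, so the presence of $\xi_1$ forces $Y$ to be late. Conversely, if $\max E<t_0$ and $Y$ is late, then $\mathfrak m\in\{\xi_1,\xi_1\eta\}$ and the sum is $\beta\omega(1+\omega)^2>0$. □

By nesting this construction, we can force all objects of a short word $B$ to arrive before all objects of an arbitrary word $Y$.

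**Lemma 9.** *Let $d\ge1$, let $\omega>0$, let $M$ be a word of length $7d$, and let $Q$ be a polynomial of degree at most $d$. There is a linear combination $\langle B\mid Y\rangle$ of the words $UBU'YU''$, where $UU'U''$ is an ordering of $M$, whose coefficients depend only on $M,p,\omega,Q$ and which has the following property.*

*Let $B$ and $Y$ be nonempty words, with $B$ of length $r$. Suppose that:*

- *$M$ is an interval of $\mu$ relative to the objects of $M,B,Y$, and $\varphi=\omega$ on $M$;*
- *$w(b,M)=\rho$ for all $b\in B$;*
- *$Q(\rho^i)=0$ for $0\le i<r$.*

*Then, with $\psi(y)=w(y,M)$,*
$$F_\varphi(\langle B\mid Y\rangle)=\kappa\,Q(\rho^r)\,F_\rho(B)\,F_\psi(Y)\prod_{y\in Y}\Big\{w(M,y)^{2d}\prod_{b\in B}w(b,y)\Big\},$$
*where $\kappa\ne0$ depends only on $d,r,\rho$. By bilinearity, the formula also holds when $B$ and $Y$ are combinations of words on fixed sets of objects.*

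*Proof.* For each $n\in\{0,\dots,d\}$, choose $k_1,\dots,k_{2d}\in\{2,3\}$ such that the first $d$ have sum $3d-n$ and the last $d$ have sum $2d+n$. Cut $M$ into consecutive intervals $M_1,\dots,M_{2d}$ of lengths $k_j+1$. Call the objects of $M_{d+1},\dots,M_{2d}$ *inner*. There are $h=3d+n$ of them.

Let $C_n$ be the combination of the words
$$\alpha_1\cdots\alpha_d\;B\;\alpha_{d+1}\cdots\alpha_{2d}\;Y\;E_{2d}\cdots E_1,$$
where $\alpha_j$ is one object and $\alpha_jE_j$ runs over the orderings of $M_j$. The coefficient of such a word is the product of the coefficients of Lemma 8. These are taken with parameter $\omega$ for $j=1$, and with parameter $q$ for $j\ge2$.

In $F_\varphi(C_n)$, group the schedules which differ only by permutations of times within the $E_j$. Apply Lemma 8 for $j=1,2,\dots,2d$ in turn. After step $j-1$, all times of $E_{j-1},\dots,E_1$ are smaller than those of $E_j$. The factors already removed do not involve $M_j$, and the weight of an object of $M_j$ against one of $M_{j-1}$ is $q$. So the hypotheses hold at step $j$. The surviving groups are those whose times satisfy
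$$E_1<\alpha_1<E_2<\alpha_2<\dots<E_{2d}<\alpha_{2d}<Y,\qquad\alpha_d<B.$$
The remaining factors are the following.

- For $i<j$, $\alpha_i$ is compared with every object of $M_j$. This gives a power $\kappa_n$ of $p$, independent of the schedule.
- Each $y\in Y$ is compared with all the $\alpha_j$, which gives $w(M,y)^{2d}$. If it has no stop in $Y$, its stop is in $E_{2d}$, which gives $\psi(y)$.
- Each $b\in B$ is compared with $\alpha_1,\dots,\alpha_d$, which gives $(1-\rho)^d$. It receives a factor $\rho$ for each later inner object, and a factor $w(b,y)$ for each later $y\in Y$.
- If $b$ has no stop in $B$, its stop is an object of $M$, which gives $\rho$. A stop exists because $E_1$ is earlier than $b$. It is not in $Y$, because $\alpha_{d+1}$ comes before $Y$ in both position and time.
- Finally, there are the comparisons within $B$ and within $Y$.

Let $\tau$ be the order of the times of $B$ and $Y$. Let $i=i(\tau)$ be the number of objects of $B$ which are earlier than all of $Y$. The other objects of $B$ are later than all of $M$. Given $\tau$, a surviving group is specified by the numbers $h\ge h_1\ge\dots\ge h_i\ge0$ of inner objects later than each of these $i$ objects. The Gaussian binomial identity gives
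$$\sum_{h\ge h_1\ge\dots\ge h_i\ge0}\rho^{h_1+\dots+h_i}=\prod_{j=1}^i\frac{1-\rho^{3d+n+j}}{1-\rho^j}=H_i(\rho^n),$$
where $H_i$ is a polynomial of degree exactly $i$ which does not depend on $n$. Therefore
$$\frac{F_\varphi(C_n)}{\kappa_n}=(1-\rho)^{dr}\prod_{y}w(M,y)^{2d}\sum_\tau H_{i(\tau)}(\rho^n)\,W_\rho(B,\tau)\,W_\psi(Y,\tau)\prod_{b\text{ earlier than }y}w(b,y).$$

Write $Q(s)=\sum_{n=0}^d\lambda_ns^n$, and define $\langle B\mid Y\rangle=\sum_n\lambda_nC_n/\kappa_n$. The sum $\sum_n\lambda_nH_i(\rho^n)$ is a linear combination of $Q(1),\dots,Q(\rho^i)$ in which $Q(\rho^i)$ has a nonzero coefficient. It vanishes for $i<r$, and is a nonzero constant times $Q(\rho^r)$ for $i=r$. Only the orders $\tau$ in which all of $B$ precedes all of $Y$ remain, and their sum factorizes as stated. □
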